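# On the Least Number of Local Minimizers of the CEL0 Relaxation over Full-Spark Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how few strict local minimizers the CEL0 relaxation can have when the $M\times N$ sensing matrix is chosen freely among full-spark matrices. Consider $k$-sparse signals, $k\le\min(M,N-M)$, with random support and signs, and with entries above the CEL0 threshold. For every such matrix and every noise vector, we prove that on average a proportion at least $\sqrt{k/2}/(M+2)$ of the supports of size $M$ that miss the signal carry a strict local minimizer. Normal matrices attain this order for noiseless $\pm1$ signals and the best admissible regularization parameter. For a Bernoulli signal model with nearly constant amplitudes, small noise and $1\ll k\le M\ll N$, no full-spark matrix improves on their expected total count by more than a factor $\sqrt{\pi/2}+o(1)$. The main tool is an extension to affine subspaces in general position of O'Neil's bound on the edges of a cube cut by a hyperplane.**

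## I. Introduction

Let $\mathbf A\in\mathbb R^{M\times N}$, $M<N$, have columns $\mathbf a_1,\dots,\mathbf a_N$, and let $\mathbf y=\mathbf A\mathbf x^\star+\mathbf n$ be noisy measurements of a sparse vector $\mathbf x^\star$. A standard estimate of $\mathbf x^\star$ is obtained by minimizing

$$F_0(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2+\lambda\|\mathbf x\|_0,\qquad\lambda>0.\tag{1}$$

For unit-norm columns, the continuous exact $\ell_0$ (CEL0) relaxation [11] of this criterion reads

$$\tilde F(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2+\sum_{i=1}^N\phi(x_i),\qquad \phi(x)=\lambda-\tfrac12\big(|x|-\sqrt{2\lambda}\big)^2\,\mathbb 1_{\{|x|\le\sqrt{2\lambda}\}}.\tag{2}$$

Other column norms reduce to this case through the change of variables $x_i\mapsto\|\mathbf a_i\|x_i$.

We write $\mathbb I_N=\{1,\dots,N\}$, $\sigma_{\mathbf x}$ for the support of $\mathbf x$, and $\mathbf A_\omega$ for the submatrix of the columns indexed by $\omega$. The sets of strict local minimizers of $F_0$ and $\tilde F$ are $\mathcal S_0$ and $\tilde{\mathcal S}$. Both have a known description.

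**Theorem 1** (Strict local minimizers [9, Theorem 3.2], [12, Theorem 3])**.** *A vector $\mathbf x$ belongs to $\mathcal S_0$ if and only if $\mathbf A_{\sigma_{\mathbf x}}$ has full column rank and $\mathbf x$ is the least-squares solution on $\sigma_{\mathbf x}$. It belongs to $\tilde{\mathcal S}$ if and only if, in addition,*

- *$|x_i|>\sqrt{2\lambda}$ for all $i\in\sigma_{\mathbf x}$,*
- *$|\langle\mathbf a_i,\mathbf A\mathbf x-\mathbf y\rangle|<\sqrt{2\lambda}$ for all $i\notin\sigma_{\mathbf x}$.*

Soubies, Blanc-Féraud and Aubert [12] (see also [13]) used this test to count $\tilde{\mathcal S}$ for $5\times10$ matrices, and they determined $\tilde{\mathcal S}$ for very small and very large $\lambda$. In their experiment, Normal matrices lose more minimizers than Uniform ones. They related this to the restricted isometry property (RIP) and called for further analysis. This raises the question of how much more could be gained by a better matrix.

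The landscape results available so far do not answer it. Under a lower RIP, for small noise and suitable $\lambda$, the oracle solution is the only sparse critical point [2], [3], but the other critical points are not counted. The range of $\lambda$ over which one given minimizer persists is computed in [6]. Bad local minimizers of separable penalties are exhibited in [14], for a specially built matrix. To our knowledge, no nontrivial lower bound on $\#\tilde{\mathcal S}$ is known that holds uniformly over the matrix when $\sqrt{2\lambda}$ is comparable to the entries of the signal.

We prove such a bound under the following assumption, which both ensembles of [12] satisfy almost surely after normalization.

**Assumption 1.** *The columns of $\mathbf A$ have unit norm, and $\mathbf A$ has full spark, i.e., any $M$ of its columns are linearly independent.*

The minimizers that we count fit the data exactly. It was already noted in [2] that such vectors are local minimizers when their nonzero entries lie in the flat part of the penalty.

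**Corollary 2.** *If $\mathbf A\mathbf x=\mathbf y$, $\mathbf A_{\sigma_{\mathbf x}}$ has full column rank, and $|x_i|>\sqrt{2\lambda}$ for all $i\in\sigma_{\mathbf x}$, then $\mathbf x\in\tilde{\mathcal S}$.*

Indeed, for small $\mathbf h\neq\mathbf 0$,

$$\tilde F(\mathbf x+\mathbf h)-\tilde F(\mathbf x)=\tfrac12\|\mathbf A\mathbf h\|^2+\sum_{i\notin\sigma_{\mathbf x}}\phi(h_i)>0.$$

This only uses that $\phi$ vanishes at $0$, is positive elsewhere, and is constant beyond a threshold. Hence our lower bounds also hold for the MCP, SCAD and capped-$\ell_1$ penalties, with $\sqrt{2\lambda}$ replaced by the point at which they become constant.

A single small entry is enough to remove an $M$-sparse exact fit. One could thus hope for a matrix that keeps only an exponentially small proportion of them. Section II rules this out under Assumption 1, on average over random signals whose entries exceed the threshold. Section III gives nearly matching upper bounds for Normal matrices. The proofs are in the Appendix.

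## II. Lower Bounds for Every Full-Spark Matrix

For $k\ge1$, set $r=\lfloor(k-1)/2\rfloor$ and

$$\beta_k=\Big(\int_0^1(1-w^2)^r\,dw\Big)^{-1},\qquad\gamma(k,M)=\beta_k\int_0^1(1-w)^M(1-w^2)^r\,dw.\tag{3}$$

We also set $\gamma(0,M)=0$. One has $\gamma(1,M)=1/(M+1)$ and (Appendix A)

$$\gamma(k,M)\ge\frac{\beta_k}{M+1}\Big(1-\frac{k-1}{(M+2)(M+3)}\Big),\qquad\beta_k\ge\max\Big\{\sqrt{\tfrac k2},\sqrt{\tfrac{2(k-1)}\pi}\Big\}.\tag{4}$$

In particular, $\gamma(k,M)\ge\beta_k/(M+2)$ whenever $k\le M$.

Our starting point is a count of the vertices that remain when slabs are removed from an affine space.

**Theorem 3** (Vertices outside a union of slabs)**.** *Let $M,k\ge1$ and $L=M+k$. Let $\mathbf C\in\mathbb R^{M\times L}$ have full spark, $\mathbf b\in\mathbb R^M$ and $\mathbf t\in(0,\infty)^L$. For $T\subset\mathbb I_L$ with $\#T=k$ and $\boldsymbol\epsilon\in\{\pm1\}^T$, let $\mathbf z$ be the unique solution of*

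$$\mathbf C\mathbf z=\mathbf b,\qquad z_j=\epsilon_jt_j\quad(j\in T).$$

*Call $(T,\boldsymbol\epsilon)$ free if $|z_i|\ge t_i$ for all $i\in\mathbb I_L$. Then a proportion at least $\gamma(k,M)$ of the $2^k\binom Lk$ pairs are free. For $k\le3$ and every $M$, this bound is attained.*

For $M=1$, the pairs that are not free are the edges of the box $\prod_i[-t_i,t_i]$ cut by a hyperplane. Theorem 3 then reduces to O'Neil's sharp bound $\lceil L/2\rceil\binom{L}{\lfloor L/2\rfloor}$ on their number [10].

To apply Theorem 3, we let $T$ be the support of the signal and its complement be the support of a wrong minimizer. Define

$$\mathcal W=\{\mathbf x\in\tilde{\mathcal S}:\ \#\sigma_{\mathbf x}=M,\ \sigma_{\mathbf x}\cap\sigma_{\mathbf x^\star}=\emptyset\}.$$

For a $k$-sparse signal, $F_0$ itself has at most $\binom{N-k}M$ strict local minimizers with such a support.

**Theorem 4** (Minimizers that miss the signal)**.** *Let $\mathbf A$ satisfy Assumption 1 and let $1\le k\le N-M$. Fix any $\mathbf n\in\mathbb R^M$ and any amplitudes $t_1,\dots,t_N>\sqrt{2\lambda}$. Let $\mathbf x^\star$ have a uniformly random support of size $k$, on which $x^\star_j=\pm t_j$ with independent uniform signs. Then*

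$$\mathbb E\,\#\mathcal W\ \ge\ \gamma(k,M)\binom{N-k}M.$$

The restriction on $\lambda$ is the natural one. By Theorem 1, for $\mathbf n=\mathbf 0$ and $k\le M$, it says exactly that these signals belong to $\tilde{\mathcal S}$. Thus a value of $\lambda$ that keeps the true signals also keeps, on average, a minimizer on a proportion at least $\gamma(k,M)$ of the entirely wrong supports of size $M$. For $M=100$ and $k=10$, the sizes used in the experiments of [2], this proportion exceeds $2.4\%$.

Large counts are not confined to rare signals.

**Corollary 5.** *In the setting of Theorem 4, let $m$ be an integer with $M\le m\le N-k$. Then $\#\mathcal W\ge\binom mM/(M+1)$ with probability at least $\frac12\big(1-\frac m{N-k+1}\big)$.*

When $kM\gg N$, most supports of size $M$ meet $\sigma_{\mathbf x^\star}$ and are not counted by Theorem 4. They can be included if the amplitudes are slightly spread. For $p\in(0,1)$, we say that $\mathbf x^\star$ follows the *Bernoulli model of density $p$* if

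$$x^\star_i=\delta_i\,\epsilon_i\,(1+\theta E_i),\qquad\theta=1/\log(2/p).\tag{5}$$

Here $\delta_i$ is Bernoulli of mean $p$, $\epsilon_i$ is a uniform sign, $E_i$ is exponential of mean one, and all these variables are independent. As $p\to0$, the law of a nonzero entry tends to that of a uniform sign.

**Theorem 6** (All supports)**.** *Let $\mathbf A$ satisfy Assumption 1, $\mathbf n\in\mathbb R^M$ and $\lambda\le1/2$. If $\mathbf x^\star$ follows (5), then*

$$\mathbb E\,\#\tilde{\mathcal S}\ \ge\ \binom NM\,\mathbb E\,\gamma(K,M),\qquad K\sim\mathrm{Binomial}(N-M,p).$$

Without full spark, a weaker bound remains for $1$-sparse signals. It applies to any unit-column matrix with the RIP of order $h$, and it grows with $h$.

**Proposition 7.** *Let $\mathbf A$ have unit-norm columns, any $h$ of which are linearly independent, and let $\lambda<1/2$. On average over $j\in\mathbb I_N$, the data $\mathbf y=\mathbf a_j$ yield at least $\frac1N\big(\frac N{M+1}\big)^{h+1}$ elements of $\tilde{\mathcal S}$ whose support does not contain $j$.*

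## III. Near-Optimality of Normal Matrices

We call $\mathbf A$ *Normal* if $\mathbf a_i=\mathbf g_i/\|\mathbf g_i\|$ for independent standard Gaussian vectors $\mathbf g_i\in\mathbb R^M$.

**Theorem 8** (Survival of one support)**.** *There are constants $c_M$, with $c_M\to1$ as $M\to\infty$, such that the following holds. Let $\mathbf A$ be Normal, and fix $\mathbf x^\star$, $\mathbf n$, $\lambda$ and $\omega\subset\mathbb I_N$ with $\#\omega\le M$. Then*

$$\mathbb P\big(\exists\,\mathbf x\in\tilde{\mathcal S}:\sigma_{\mathbf x}=\omega\big)\le\frac{c_M}{\#(\omega\setminus\sigma_{\mathbf x^\star})+1}\sqrt{1+\frac{\|\mathbf x^\star_{\omega^c}\|^2+\|\mathbf n\|^2}{2\lambda}}.$$

Together with Section II, this locates the best possible count within a constant factor.

**Theorem 9** (Comparison with the best matrix)**.**

1) *Let $1\le k\le\min(M,N-M)$ and $\mathbf n=\mathbf 0$, and draw $\mathbf x^\star$ as in Theorem 4 with all $t_i=1$. Set $\Pi(\mathbf A)=\inf_{\lambda<1/2}\mathbb E_{\mathbf x^\star}\#\mathcal W/\binom{N-k}M$. Then*

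$$\Pi(\mathbf A)\ge\frac{\beta_k}{M+2}\ \text{ under Assumption 1},\qquad\mathbb E\,\Pi(\mathbf A)\le c_M\frac{\sqrt{k+1}}{M+1}\ \text{ for Normal }\mathbf A.$$

*For $k=1$ and $M\ge2$, a Normal matrix almost surely attains the exact minimum $\Pi(\mathbf A)=1/(M+1)$.*

2) *Let $k\to\infty$ with $k\le M$ and $M/N\to0$, and let $\mathbf x^\star$ follow (5) with $p=k/N$. Uniformly over $\mathbf A$ satisfying Assumption 1, $\lambda\le1/2$ and $\mathbf n$,*

$$\mathbb E\,\#\tilde{\mathcal S}\ge\Big(\sqrt{\tfrac2\pi}-o(1)\Big)\frac{\sqrt k}M\binom NM.$$

*If $\mathbf A$ is Normal and independent of $\mathbf x^\star$, $\lambda=1/2$ and $\|\mathbf n\|^2=o(k)$, then*

$$\mathbb E\,\#\tilde{\mathcal S}\le(1+o(1))\frac{\sqrt k}M\binom NM.$$

Three comments are in order.

- In the regime of 2), $\#\mathcal S_0\le(1+o(1))\binom NM$. Thus CEL0 divides the expected count by at most a quantity of order $M/\sqrt k$, and no full-spark design gains more than a factor $\sqrt{\pi/2}+o(1)\approx1.25$ over a Normal matrix.
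- The minimizers behind Theorems 4 and 6 have $M$ nonzero entries. These bounds are therefore consistent with the uniqueness of *sparse* critical points proved in [2], [3].
- We do not determine the optimal constant in $[\sqrt{2/\pi},1]$. Our lower bounds also require a random sparse component in $\mathbf y$, so they do not cover data drawn independently of $\mathbf A$, as in the experiment of [12].

## Appendix

### A. Proof of (4)

The first inequality follows from $(1-w^2)^r\ge1-rw^2$, from $2r\le k-1$, and from

$$\int_0^1(1-w)^Mw^2\,dw=\frac2{(M+1)(M+2)(M+3)}.$$

The Wallis integrals $W_m=\int_0^{\pi/2}\cos^m\alpha\,d\alpha$ satisfy $W_m^2\le W_mW_{m-1}=\pi/(2m)$. Since $\beta_k=1/W_{2r+1}$ and $2r+1\ge k-1$, we get $\beta_k\ge\sqrt{2(k-1)/\pi}$. This is at least $\sqrt{k/2}$ for $k\ge5$. The remaining cases follow from $\beta_1=\beta_2=1$ and $\beta_3=\beta_4=3/2$. ∎

### B. Proof of Theorem 3

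The free pairs are the vertices of a family of polyhedra. The total number of unbounded faces of these polyhedra does not depend on $(\mathbf C,\mathbf b,\mathbf t)$, and it forces many vertices.

Two ingredients are classical. Step 2 is the $h$-vector relation between a simple polyhedron and its part at infinity [1], [7], [8], which we prove in the form needed. Step 3 counts the faces of a generic arrangement as in [5].

**Step 1: Reduction to simple polyhedra.** Let $V=\{\mathbf z:\mathbf C\mathbf z=\mathbf b\}$. By full spark, any $k$ of the coordinates form a coordinate system on $V$, and also on $\ker\mathbf C$.

A pair that is not free stays so under small changes of $\mathbf t$. It is therefore enough to prove the bound for a dense set of $\mathbf t$. For $i\notin T$, the entry $z_i$ associated with $(T,\boldsymbol\epsilon)$ is an affine function of $\mathbf t$ that does not involve $t_i$. Discarding finitely many hyperplanes, we may thus assume that

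$$\text{no }\mathbf z\in V\text{ satisfies }|z_i|=t_i\text{ for more than }k\text{ indices }i.\tag{6}$$

For $\mathbf s\in\{\pm1\}^L$ and $J\subset\mathbb I_L$, put

$$P_{\mathbf s}=\{\mathbf z\in V:\ s_iz_i\ge t_i\ \ \forall i\},\qquad P_{\mathbf s,J}=\{\mathbf z\in P_{\mathbf s}:\ s_jz_j=t_j\ \ \forall j\in J\}.$$

The polyhedra $P_{\mathbf s}$ are pairwise disjoint. They contain no line, so each nonempty face has a vertex. By (6), exactly $k$ constraints are active at a vertex, and near it $P_{\mathbf s}$ is an orthant in the corresponding $k$ coordinates. Consequently:

- the vertices of all the $P_{\mathbf s}$ are in bijection with the free pairs;
- each vertex has $k$ edges, and the $d$-dimensional faces containing it correspond to the sets of $d$ of these edges;
- the $d$-dimensional faces of $P_{\mathbf s}$ are the nonempty sets $P_{\mathbf s,J}$ with $\#J=k-d$, each arising from a single $J$.

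Let $\mathcal V$ be the set of all vertices. Let $u_d$ be the total number of unbounded $d$-dimensional faces of the $P_{\mathbf s}$, and define

$$U(q)=\sum_{d=1}^ku_d\,(q-1)^{d-1}.$$

**Step 2: Every coefficient of $U$ is at most $\#\mathcal V$.** On each nonempty $P_{\mathbf s}$, choose $\ell(\mathbf z)=\sum_i\alpha_is_iz_i$ with all $\alpha_i>0$, taking distinct values at the vertices. This function is coercive on $P_{\mathbf s}$, and it is constant on no edge. Let $\iota(\mathbf v)$ be the number of edges along which $\ell$ decreases from the vertex $\mathbf v$.

On each nonempty face, $\ell$ attains its minimum at a unique vertex $\mathbf v$. The faces with minimum at $\mathbf v$ are those spanned by a subset of its $k-\iota(\mathbf v)$ increasing edges. Likewise, $\ell$ has a maximum on a face if and only if the face is bounded, and the faces with maximum at $\mathbf v$ are those spanned by a subset of its decreasing edges. Summing over nonempty faces $F$, the binomial theorem gives

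$$\sum_F(q-1)^{\dim F}=\sum_{\mathbf v\in\mathcal V}q^{k-\iota(\mathbf v)},\qquad\sum_{F\text{ bounded}}(q-1)^{\dim F}=\sum_{\mathbf v\in\mathcal V}q^{\iota(\mathbf v)}.$$

By subtraction,

$$U(q)=\sum_{\mathbf v\in\mathcal V}\frac{q^{k-\iota(\mathbf v)}-q^{\iota(\mathbf v)}}{q-1}.\tag{7}$$

Each summand is a polynomial with coefficients in $\{-1,0,1\}$, which proves the claim.

**Step 3: Counting the unbounded faces.** Let $\#J=k-d$ with $1\le d\le k$, and put $K_J=\{\mathbf w\in\ker\mathbf C:\mathbf w_J=\mathbf 0\}$. We claim that $P_{\mathbf s,J}$ is nonempty and unbounded if and only if

$$\exists\,\mathbf w\in K_J:\quad s_iw_i>0\ \text{ for all }i\notin J.\tag{8}$$

Suppose (8) holds. Take any $\mathbf z\in V$ with $z_j=s_jt_j$ on $J$. Then $\mathbf z+\alpha\mathbf w\in P_{\mathbf s,J}$ for all large $\alpha$.

Conversely, an unbounded $P_{\mathbf s,J}$ has a recession direction $\mathbf w\in K_J\setminus\{\mathbf 0\}$ with $s_iw_i\ge0$ for all $i$. Its zero set $Z\supseteq J$ has at most $k-1$ elements. Hence some $\mathbf w'\in K_J$ satisfies $w'_i=s_i$ on $Z\setminus J$, and $\mathbf w+\eta\mathbf w'$ verifies (8) for small $\eta>0$.

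The space $K_J$ has dimension $d$, and any $d$ of the $M+d$ coordinates outside $J$ are linearly independent on it. By Schläfli's formula [4, Theorem 1], $m$ linear forms on $\mathbb R^d$ with this property realize exactly $2\sum_{i<d}\binom{m-1}i$ strict sign patterns. The signs $\mathbf s_J$ are unconstrained in (8). With $e=d-1$, we obtain

$$u_{e+1}=\binom L{k-1-e}\,2^{k-e}\sum_{i=0}^e\binom{M+e}i.\tag{9}$$

**Step 4: The middle coefficient.** Let $I_e=\int_0^1(1-|2\xi-1|)^M\xi^e\,d\xi$ and $D_e=\frac{(M+e+1)!}{M!\,e!}$. The interval $[0,\frac12]$ contributes $2^{-e-1}\binom{M+e}e$ to $D_eI_e$.

The function $D_e\,\xi^e(1-\xi)^M$ is the density of the $(e+1)$th smallest of $M+e+1$ independent uniform variables on $[0,1]$. Hence the interval $[\frac12,1]$ contributes

$$2^M\,2^{-(M+e+1)}\sum_{i=0}^e\binom{M+e+1}i=2^{-e-1}\Big(2\sum_{i=0}^e\binom{M+e}i-\binom{M+e}e\Big).$$

Thus $D_eI_e=2^{-e}\sum_{i\le e}\binom{M+e}i$, and (9) becomes $u_{e+1}=2^k\binom Lk\,k\binom{k-1}eI_e$. Summing over $e$,

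$$U(q)=2^k\binom Lk\int_0^1(1-|2\xi-1|)^M\,k\,(1-\xi+\xi q)^{k-1}\,d\xi.$$

The coefficient of $q^r$ is therefore $2^k\binom Lk$ times the integral of $(1-|2\xi-1|)^M$ against the probability density $k\binom{k-1}r\xi^r(1-\xi)^{k-1-r}$.

In the variable $w=2\xi-1$, this density is proportional to $(1-w^2)^r$ for odd $k$, and to $(1-w^2)^r(1-w)$ for even $k$. In both cases its even part is $\frac12\beta_k(1-w^2)^r$. The coefficient of $q^r$ thus equals $2^k\binom Lk\gamma(k,M)$, and Step 2 gives the bound.

**Step 5: Equality for $k\le3$.** Take $\mathbf b=\mathbf 0$. For $k=1$ and generic $\mathbf t$, the slabs $\{|z_i|<t_i\}$ are distinct nested intervals of the line $V$. Exactly $2$ of the $2(M+1)$ pairs are then free.

For $k\in\{2,3\}$, take all $t_i=1$ and $\ker\mathbf C=\{(\langle\mathbf d_i,\boldsymbol\xi\rangle)_i:\boldsymbol\xi\in\mathbb R^k\}$, where the $\mathbf d_i$ are independent uniform unit vectors. Full spark and (6) hold almost surely. If $\boldsymbol\xi$ represents a point of a facet $P_{\mathbf s,\{j\}}$, then $\boldsymbol\xi-s_j\mathbf d_j$ represents a vector satisfying (8), because $|\langle\mathbf d_i,\mathbf d_j\rangle|<1$ for $i\ne j$. All facets are thus unbounded, so $\iota(\mathbf v)\le k-2$ for every vertex. Each summand of (7) then has coefficient $1$ at $q^r$. ∎

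### C. Proofs of the Other Lower Bounds

We use Theorem 3 in the following form. Let $\mathbf A$ satisfy Assumption 1, $1\le k\le N-M$ and $\mathbf t\in(0,\infty)^N$. Let $(\omega,T)$ be a uniformly random pair of disjoint subsets of $\mathbb I_N$ of sizes $M$ and $k$, and let $\boldsymbol\epsilon$ be uniform signs. Then

$$\mathbb P\big(|z_i|\ge t_i\ \ \forall i\in\omega\big)\ge\gamma(k,M),\qquad\text{where }\mathbf z=\mathbf A_\omega^{-1}\Big(\mathbf n+\sum_{j\in T}\epsilon_jt_j\mathbf a_j\Big).\tag{10}$$

Indeed, conditionally on $\omega\cup T$, this event says that $(T,-\boldsymbol\epsilon)$ is free for $\mathbf C=\mathbf A_{\omega\cup T}$ and $\mathbf b=\mathbf n$.

*Proof of Theorem 4.* Apply (10) with $T=\sigma_{\mathbf x^\star}$, so that $\mathbf z=\mathbf A_\omega^{-1}\mathbf y$. On the event in (10), the vector $\mathbf z$ padded with zeros has support $\omega$, and it belongs to $\mathcal W$ by Corollary 2. Given $\mathbf x^\star$, the set $\omega$ is uniform among $\binom{N-k}M$ possibilities. ∎

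*Proof of Corollary 5.* Draw first $k-1$ nonzero entries of $\mathbf x^\star$, forming a vector $\mathbf x'$. The last index $j$ is then uniform among the $N-k+1$ others. Given $\mathbf x'$, call $j$ *poor* if both signs of $x^\star_j$ give $\#\mathcal W<\binom mM/(M+1)$.

Suppose that $m+1$ indices are poor. Apply Theorem 4 to these $m+1$ columns, with sparsity $1$ and noise $\mathbf n+\mathbf A\mathbf x'$. For some index and sign, it yields at least $\binom mM/(M+1)$ exact fits, each with $M$ entries above the threshold and a support that misses $\sigma_{\mathbf x^\star}$. By Corollary 2, they belong to $\mathcal W$ for the whole matrix, a contradiction.

Hence at most $m$ indices are poor, and each of the others gives the required count for at least one of the two signs. ∎

*Proof of Theorem 6.* Put $t_i=1+\theta E_i$. We first show that

$$\mathbb P(|x^\star_i+\alpha|\le1)\le\mathbb P(t_i>|\alpha|)\qquad\text{for all }\alpha\in\mathbb R.\tag{11}$$

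If $|\alpha|\le1$, the right-hand side equals $1$. Otherwise, the event on the left requires $\delta_i=1$, $\epsilon_i=-\operatorname{sign}\alpha$ and $t_i\ge|\alpha|-1$. As $\exp(1/\theta)=2/p$, its probability is at most

$$\frac p2\exp\Big(-\frac{|\alpha|-2}\theta\Big)=\exp\Big(-\frac{|\alpha|-1}\theta\Big)=\mathbb P(t_i>|\alpha|).$$

Now fix $\omega$ of size $M$. We have $\mathbf A_\omega^{-1}\mathbf y=\mathbf x^\star_\omega+\mathbf z$, where $\mathbf z=\mathbf A_\omega^{-1}(\mathbf n+\mathbf A_{\omega^c}\mathbf x^\star_{\omega^c})$ is independent of $(\delta_i,\epsilon_i,t_i)_{i\in\omega}$. Conditioning on $\mathbf z$ and applying (11) to each coordinate gives

$$\mathbb P\big(|x^\star_i+z_i|>1\ \ \forall i\in\omega\big)\ge\mathbb P\big(|z_i|\ge t_i\ \ \forall i\in\omega\big).$$

On the event on the left, $\omega$ is the support of an element of $\tilde{\mathcal S}$, by Corollary 2.

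Finally, take $\omega$ uniformly at random and set $T=\sigma_{\mathbf x^\star}\setminus\omega$ and $K=\#T$. Then $K\sim\mathrm{Binomial}(N-M,p)$. Conditionally on $\mathbf t$ and on the value of $K\ge1$, the triple $(\omega,T,\boldsymbol\epsilon)$ is distributed as in (10). The probability on the right, averaged over $\omega$, is thus at least $\mathbb E\,\gamma(K,M)$. ∎

*Proof of Proposition 7.* Every set of $M+1$ columns contains a circuit, that is, a minimal dependent set. A circuit has at least $h+1$ elements, so it lies in a proportion at most $(\frac{M+1}N)^{h+1}$ of these sets. There are therefore at least $(\frac N{M+1})^{h+1}$ circuits.

Given a circuit $\Gamma$ with dependency $\sum_{i\in\Gamma}w_i\mathbf a_i=\mathbf 0$, pick $j\in\Gamma$ minimizing $|w_j|$. Put $x_i=-w_i/w_j$ on $\Gamma\setminus\{j\}$ and $x_i=0$ elsewhere. Then $\mathbf A\mathbf x=\mathbf a_j$ and $|x_i|\ge1$ on $\sigma_{\mathbf x}$, so Corollary 2 applies. Distinct circuits give distinct pairs $(j,\mathbf x)$. ∎

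### D. Proof of Theorem 8

Let $m=\#(\omega\setminus\sigma_{\mathbf x^\star})$. Our constants satisfy $c_M\ge1$, so we may assume $m\ge1$. The vector $\mathbf v=\mathbf n+\mathbf A_{\omega^c}\mathbf x^\star_{\omega^c}$ is independent of $\mathbf G=(\mathbf g_i)_{i\in\omega}$, and

$$\mathbb E\|\mathbf v\|^2=\|\mathbf x^\star_{\omega^c}\|^2+\|\mathbf n\|^2.$$

The least-squares solution on $\omega$ is $\mathbf x_\omega=\mathbf x^\star_\omega+\mathbf A_\omega^+\mathbf v$. By Theorem 1, the event to be bounded requires $|x_i|>\sqrt{2\lambda}$ for all $i\in\omega\setminus\sigma_{\mathbf x^\star}$. This fails if $\mathbf v=\mathbf 0$, so we condition on a value $\mathbf v\ne\mathbf 0$.

Let $\chi$ be an independent chi variable with $M$ degrees of freedom, and set $\boldsymbol\zeta=\mathbf G^+(\chi\mathbf v/\|\mathbf v\|)$. Then

$$x_i=\|\mathbf v\|\,\frac{\|\mathbf g_i\|}\chi\,\zeta_i,\qquad i\in\omega\setminus\sigma_{\mathbf x^\star}.\tag{12}$$

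**The law of $\boldsymbol\zeta$.** By left rotation invariance of $\mathbf G$, the vector $\boldsymbol\zeta$ has the law of $\mathbf G^+\mathbf h$ for an independent standard Gaussian $\mathbf h$. By right invariance, this law is rotation invariant. Its $i$th coordinate is $\langle\mathbf h,\mathbf g_i^\perp\rangle/\|\mathbf g_i^\perp\|^2$, where $\mathbf g_i^\perp$ is the component of $\mathbf g_i$ orthogonal to the other columns of $\mathbf G$. This is a standard Gaussian divided by an independent chi variable $\chi'$ with $M-\#\omega+1\ge1$ degrees of freedom.

A rotation invariant law is determined by one marginal. Hence $\boldsymbol\zeta$ has the law of $(Z_i/\chi')_{i\in\omega}$, with independent standard Gaussians $Z_i$. We may write $\chi'\ge|Z_0|$ for one more such Gaussian.

The function $\Psi(\alpha)=\mathbb P(|Z_0|\le\alpha)$ is increasing and concave on $[0,\infty)$, with $\Psi(0)=0$. Thus $\Psi(\rho\alpha)\le\max(1,\rho)\Psi(\alpha)$ for every $\rho>0$. Since the $\Psi(|Z_i|)$ are independent and uniform on $[0,1]$,

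$$\mathbb P\Big(\min_{i\in\omega\setminus\sigma_{\mathbf x^\star}}|\zeta_i|>\frac1\rho\Big)\le\mathbb E\,\Psi\Big(\rho\min_{i\in\omega\setminus\sigma_{\mathbf x^\star}}|Z_i|\Big)\le\frac{\max(1,\rho)}{m+1}.\tag{13}$$

**The normalization.** Let $\eta=\sqrt{8\log M/M}$. For the finitely many $M$ with $\eta\notin(0,1)$, the choice $c_M=M+1$ makes the statement trivial.

Otherwise, put $\kappa=(1+\eta)/(1-\eta)$. By Chernoff's bound, each of the events $\|\mathbf g_i\|>(1+\eta)\sqrt M$ and $\chi<(1-\eta)\sqrt M$ has probability at most $\exp(-M\eta^2/2)=M^{-4}$. Outside these events, $\|\mathbf g_i\|/\chi\le\kappa$ on $\omega$. Combining (12) and (13) with $\rho=\kappa\|\mathbf v\|/\sqrt{2\lambda}$, the conditional probability is at most

$$\frac{M+1}{M^4}+\frac\kappa{m+1}\sqrt{1+\frac{\|\mathbf v\|^2}{2\lambda}}.$$

Jensen's inequality and $m\le M$ give the result with $c_M=\kappa+(M+1)^2/M^4$. ∎

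### E. Proof of Theorem 9

1) The lower bound follows from Theorem 4 and (4). For the upper bound, apply Theorem 8 to each $\omega$ of size $M$ disjoint from $\sigma_{\mathbf x^\star}$, and let $\lambda\uparrow1/2$.

Now let $k=1$ and $M\ge2$. For each set $\Gamma$ of $M+1$ indices, let $\mathbf w$ span $\ker\mathbf A_\Gamma$. If $\boldsymbol\nu$ is a unit normal to the columns indexed by $\Gamma\setminus\{i,j\}$, then $|w_i/w_j|=|\langle\boldsymbol\nu,\mathbf a_j\rangle/\langle\boldsymbol\nu,\mathbf a_i\rangle|$. Hence the $|w_i|$ are almost surely distinct.

For $\mathbf y=\pm\mathbf a_j$, the exact fit on $\Gamma\setminus\{j\}$ has entries of modulus $|w_i/w_j|$. For $\lambda$ close enough to $1/2$, it belongs to $\tilde{\mathcal S}$ only when $j$ minimizes $|w_j|$ over $\Gamma$. Thus $\Pi(\mathbf A)=1/(M+1)$, which is the minimum by Theorem 4.

2) In Theorem 6, $K$ has mean $k(1-M/N)$ and variance at most $k$, so $K/k\to1$ in probability. When $1\le K\le2M$, (4) gives

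$$\gamma(K,M)\ge\Big(1-\frac2M\Big)\frac{\sqrt{2(K-1)/\pi}}{M+1}.$$

This proves the lower bound.

For the upper bound, fix $\omega$ with $\#\omega=b\le M$. The variable $m=\#(\omega\setminus\sigma_{\mathbf x^\star})$ is $\mathrm{Binomial}(b,1-p)$ and is independent of $\mathbf x^\star_{\omega^c}$. Moreover,

$$\mathbb E\frac1{m+1}\le\frac1{(b+1)(1-p)},\qquad\mathbb E\|\mathbf x^\star_{\omega^c}\|^2\le k(1+2\theta+2\theta^2).$$

Each support carries at most one element of $\tilde{\mathcal S}$, and $p,\theta\to0$. Theorem 8 and Jensen's inequality therefore yield

$$\mathbb E\,\#\tilde{\mathcal S}\le(1+o(1))\sqrt k\,\sum_{b=0}^M\frac1{b+1}\binom Nb.$$

The ratio of each term of this sum to the next is at most $(M+1)/(N-M+1)=o(1)$. The sum is thus $(1+o(1))\binom NM/M$, which completes the proof. ∎

## References

[1] L. J. Billera and C. W. Lee. The numbers of faces of polytope pairs and unbounded polyhedra. *European Journal of Combinatorics*, 2(4):307–322, 1981.

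[2] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. *arXiv:1806.05283*, 2018.

[3] J. Chirinos-Rodríguez, C. Févotte, and E. Soubies. Optimization landscape of $\ell_0$-Bregman relaxations. *arXiv:2511.12157*, 2025.

[4] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14(3):326–334, 1965.

[5] T. M. Cover and B. Efron. Geometrical probability and random points on a hypersphere. *The Annals of Mathematical Statistics*, 38(1):213–220, 1967.

[6] M. Essafri, L. Calatroni, and E. Soubies. Relax and follow: $\ell_0$-path computation with $\ell_0$-Bregman relaxations. *arXiv:2606.02176*, 2026.

[7] S. Herrmann and M. Joswig. Bounds on the $f$-vectors of tight spans. *arXiv:math/0605401*, 2006.

[8] P. McMullen and D. W. Walkup. A generalized lower-bound conjecture for simplicial polytopes. *Mathematika*, 18:264–273, 1971.

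[9] M. Nikolova. Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer. *SIAM Journal on Imaging Sciences*, 6(2):904–937, 2013.

[10] P. E. O'Neil. Hyperplane cuts of an $n$-cube. *Discrete Mathematics*, 1(2):193–195, 1971.

[11] E. Soubies, L. Blanc-Féraud, and G. Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, 8(3):1607–1639, 2015.

[12] E. Soubies, L. Blanc-Féraud, and G. Aubert. On the local minimizers of the CEL0 relaxation. Conference communication, 2019.

[13] E. Soubies, L. Blanc-Féraud, and G. Aubert. New insights on the optimality conditions of the $\ell_2$-$\ell_0$ minimization problem. *Journal of Mathematical Imaging and Vision*, 62:808–824, 2020.

[14] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *arXiv:1503.03188*, 2015.
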